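\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}

\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\tK}{\tilde K}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{defn}{Definition}\numberwithin{defn}{section}

\title{A Limit Theorem in Singular Regression\\
without Analyticity or Compactness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For an analytic regression model with a compact parameter set, Watanabe
expressed the asymptotic generalization and training errors by a real log
canonical threshold and a singular fluctuation. We derive his formulas from
a scaling property of the prior, which requires neither analyticity nor
compactness. At every temperature above the Bayes temperature, they hold for
ReLU networks of any depth on a cube, with Gaussian priors allowed, and for
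every true function that the network can represent. This range is exact: at
the Bayes temperature and below it, the singular fluctuation can be infinite.
At the Bayes temperature, we show that its divergence is the only
obstruction. For analytic models we recover the original theorem at all
temperatures, with second moments in place of eighth moments.
\end{abstract}

\section{Introduction}

Let $(X,Y),(X_1,Y_1),\dots,(X_n,Y_n)$ be independent and identically
distributed in $\R^M\times\R^N$. The input $X$ has density $q$, and
$Y-r_0(X)$ is independent of $X$ and normal with mean zero and covariance
$\sigma^2I$. A model consists of a probability space $(W,\varphi)$ and a
measurable map $r:\R^M\times W\to\R^N$. For an inverse temperature $\beta>0$,
put
\[
H(w)=\frac12\sum_{i=1}^n|Y_i-r(X_i,w)|^2,\qquad
E_w[F]=\frac{\int Fe^{-\beta H}d\varphi}{\int e^{-\beta H}d\varphi}.
\]
The ordinary Bayes posterior corresponds to $\beta\sigma^2=1$. The
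generalization error, the training error, and the functional variance are
\begin{align*}
G&=\frac12E_{X,Y}\bigl[|Y-E_w[r(X,w)]|^2\bigr],\qquad
T=\frac1{2n}\sum_{i=1}^n|Y_i-E_w[r(X_i,w)]|^2,\\
V&=\sum_{i=1}^n\bigl(E_w[|r(X_i,w)|^2]-|E_w[r(X_i,w)]|^2\bigr).
\end{align*}
Write $S=N\sigma^2/2$. Suppose that $W\subset\R^d$ is compact, that the model
contains $r_0$, and that $r-r_0$ is analytic in $w$ with values in $L^s(q)$,
$s\ge8$. Under a regularity condition on the prior, Watanabe \cite{W} proved
that
\begin{align}
E[V]&\to2\nu/\beta,\label{eq:V}\\
n(E[G]-S)&\to\frac{\lambda-\nu}{\beta}+\nu\sigma^2,\label{eq:G}\\
n(E[T]-S)&\to\frac{\lambda-\nu}{\beta}-\nu\sigma^2,\label{eq:T}
\end{align}
where $\lambda$ is the real log canonical threshold and $\nu$ is the singular
fluctuation. We ask whether these limits survive for models, such as a ReLU
network with a Gaussian prior, that are neither analytic nor compact.

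Later work relaxed the assumption that the model contains the truth
\cite{Wren,Wbook,NW1}, but continued to rest on an analytic normal form of
the likelihood. For deep ReLU networks, Nagayasu and Watanabe \cite{NW2}
bounded the free energy from above, and Aoyagi \cite{Aoyagi} studied the
learning coefficients. Wang and Yang \cite{WY} obtained, for small $\beta$,
upper bounds of order $(\log n)/n$ on the posterior risk. These results do
not give the limits (\ref{eq:V})--(\ref{eq:T}), and non-analytic models are
still listed as a direction for future work in \cite{MI}.

The difficulty is that the normalized empirical process, which is tight in
\cite{W}, need not be tight for a ReLU network. We work instead with Gram
matrices of finitely many functions drawn from the prior near the truth. The
relation between $\lambda$, $\nu$, and the errors is then obtained by
differentiating a limiting free energy with respect to a cutoff.

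Several tools are borrowed. Convergence of sampled matrices is the
Gromov-weak convergence of \cite{GPW}, and describing a Gibbs measure by the
overlaps of its samples is standard for spin glasses \cite{Pan}. The fact
that a tempered posterior can be bounded through prior mass alone is known
from \cite{Zhang,BPY}. Lemma \ref{lem:id} is from \cite{W}. The following
example imitates the random energy model \cite{Derrida}.

\vskip3mm\noindent
{\bf Example.} Let $M=N=1$, let $q$ be uniform on $[-1,2]$, and let
$w=(a,b)$ be uniform on $[0,1]^2$. Put
\begin{equation}\label{eq:ex}
r(x,w)=\max\{0,\,a-|x-b|\},\qquad r_0=0 .
\end{equation}
This is a ReLU network with two free biases. Near the truth it contains
arbitrarily many mutually orthogonal functions. We shall see that it obeys
(\ref{eq:V})--(\ref{eq:T}) if and only if $\beta\sigma^2<1$.

\section{Main Results}

Put $f(x,w)=r(x,w)-r_0(x)$ and
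\begin{gather*}
K(w)=\tfrac12E_X[|f(X,w)|^2],\qquad
\tK(w)=\tfrac12E_X[\min\{|f(X,w)|^2,1\}],\\
J(w,w')=E_X[f(X,w)\cdot f(X,w')],\qquad v(t)=\varphi(K\le t).
\end{gather*}
Let $\pi_t$ be the prior conditioned on $\{K\le t\}$.

\vskip3mm\noindent
{\bf Basic Assumptions.} The following hold as $t\to+0$.\\
(B1) $v(t)>0$, and there is $0\le\lambda<\infty$ such that
$v(ct)/v(t)\to c^\lambda$ for every $c>0$.\\
(B2) For every $k$, if $w_1,\dots,w_k$ are independent with law $\pi_t$, then
the matrix $(J(w_j,w_l)/t)_{j,l\le k}$ converges in law.\\
(B3) All prior moments of $K$ are finite. For all $\delta,k>0$, we have
$\varphi(A_\delta\cap\{\tK\le t\})=O(t^k)$, where
\[
A_\delta=\{w\,;\,E_X[|f|^21_{\{|f|>\delta\}}]>\delta K(w)\}.
\]

Assumption (B3) is a Lindeberg condition. For low temperatures we use one
more condition, on $H_0(w)=H(w)-\frac12\sum_i|Y_i-r_0(X_i)|^2$.

\vskip2mm\noindent
(C) There are $\kappa>0$ and a uniformly integrable sequence
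$\Lambda_n\ge0$ of functions of the sample such that, for each $w$, almost
surely $H_0(w)\ge\kappa nK(w)-\Lambda_n$.
\vskip2mm

We verify the assumptions for two classes. The first is the class of
\cite{W}, with $s=2$. A density of the prior is also denoted by $\varphi$.

\begin{defn}
In an analytic model, $W\subset\R^d$ is a compact set given by finitely many
analytic inequalities. The prior is $\varphi=\varphi_1\varphi_2$, with
$\varphi_1\ge0$ analytic near $W$ and $\varphi_2>0$ continuous. The map
$w\mapsto f(\cdot,w)\in L^2(q)$ is analytic near $W$ and vanishes at some
point of the support of $\varphi$.
\end{defn}

\begin{defn}
In a piecewise linear network, $r(x,w)$ is computed from the coordinates of
$x$ in finitely many steps. Each step takes either the maximum of two earlier
values, or an affine function of earlier values whose coefficients are
polynomials in $w$. The density $q$ is continuous and positive on a closed
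cube and zero outside it. The set $W$ is a closed box or $\R^d$. The density
$\varphi$ is continuous and positive on $W$, and $|w|^k\varphi(w)$ is bounded
for every $k$. Finally, $r_0=r(\cdot,w_0)$ for some $w_0\in W$.
\end{defn}

This includes fully connected, convolutional, and residual networks with
ReLU, leaky ReLU, and max pooling. The point $w_0$ is arbitrary.

\begin{lemma}\label{lem:an}
An analytic model satisfies (B1), (B2), (B3), and (C), and $\lambda$ is its
real log canonical threshold.
\end{lemma}

\begin{lemma}\label{lem:net}
A piecewise linear network satisfies (B1), (B2), and (B3), with a rational
$\lambda\le d/2$. It also satisfies (C) if $W$ is a box and
$E_X[\sup_{K(w)\le t}|f(X,w)|^2]=O(t)$.
\end{lemma}

\begin{theorem}\label{th:main}
Assume (B1), (B2), and (B3). Suppose that $\beta\sigma^2<1$ or that (C)
holds. Then (\ref{eq:V}), (\ref{eq:G}), and (\ref{eq:T}) hold with a finite
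constant $\nu=\nu(\beta)\ge0$, which satisfies
$(1-\beta\sigma^2)\nu\le\lambda$. Moreover,
\begin{equation}\label{eq:ic}
E[G]=E\Bigl[\Bigl(1+\frac{2\beta V}{nN}\Bigr)T\Bigr]+o(1/n).
\end{equation}
\end{theorem}

By Lemma \ref{lem:an}, this contains both theorems of \cite{W}, which require
$s\ge8$ and $s\ge12$ respectively. By Lemma \ref{lem:net}, it applies to
every piecewise linear network when $\beta\sigma^2<1$. The next theorem
treats the Bayes temperature without (C).

\begin{theorem}\label{th:crit}
For a piecewise linear network, let $\beta\sigma^2=1$ and
$\nu_n=\beta E[V]/2$. Then
\begin{align*}
n(E[G]-S)&=\lambda\sigma^2+o(1+\nu_n),\\
n(E[T]-S)&=(\lambda-2\nu_n)\sigma^2+o(1+\nu_n).
\end{align*}
In particular, (\ref{eq:G}) and (\ref{eq:T}) hold whenever the limit in
(\ref{eq:V}) exists and is finite.
\end{theorem}

\begin{theorem}\label{th:sharp}
For the network (\ref{eq:ex}), $\lambda=1/3$. If $\beta\sigma^2<1$, then
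$\nu=\lambda/(1-\beta\sigma^2)$. If $\beta\sigma^2\ge1$, then
$E[V]\to\infty$ and $n(E[T]-S)\to-\infty$.
\end{theorem}

Thus neither the range $\beta\sigma^2<1$ nor the bound on $\nu$ in Theorem
\ref{th:main} can be improved.

\section{Preparation of Proof}

In this section and Section \ref{sec:ren} we assume (B1), (B2), and (B3). The
letters $c,C$ denote positive constants. Put $S_i=Y_i-r_0(X_i)$ and
\[
J_n(w,w')=\sum_{i=1}^nf(X_i,w)\cdot f(X_i,w'),\qquad Q(w)=\tfrac12J_n(w,w),
\]
so that $H_0=Q-\sum_iS_i\cdot f(X_i,w)$. For $1\le R\le\infty$, put
\[
\mu_n=\frac{\varphi}{v(1/n)},\qquad
Z_n^R=\int_{nK\le R}e^{-\beta H_0}d\mu_n .
\]
Potter's bound \cite[Theorem 1.5.6]{BGT} gives
$v(yt)\le Cy^{\lambda+1}v(t)$ for $t\le1\le y$. Consequently,
\begin{equation}\label{eq:potter}
v(t)\ge ct^{\lambda+1}\quad(t\le1),\qquad
\sup_n\int e^{-anK}d\mu_n<\infty\quad(a>0).
\end{equation}

\begin{defn}
Given the sample, draw $w,w'$ independently from the posterior conditioned on
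$\{nK\le R\}$. The joint law of the sample and $(w,w')$ is denoted by
$\PP_n^R$, and its expectation by $\EE_n^R$. The index $R=\infty$ is omitted.
A sequence of statistics is called UI if it is uniformly integrable under
$\PP_n^R$ over all $n$ and $1\le R\le\infty$. A quantity is called negligible
if it is $O(n^{-k})$ for every $k$, uniformly in $R$.
\end{defn}

Unless stated otherwise, $K,\tK,Q,H_0$ are evaluated at $w$, and $J,J_n$ at
$(w,w')$. A prime on $K$, $Q$, or $H_0$ means evaluation at $w'$. Note that
$|J|\le K+K'$ and $|J_n|\le Q+Q'$.

\begin{lemma}\label{lem:id}
We have $E[V]=\EE_n[2Q-J_n]$ and
\begin{gather}
\EE_n^R[Q-H_0]=\beta\sigma^2\,\EE_n^R[2Q-J_n],\label{eq:stein}\\
n(E[T]-S)=\EE_n[H_0]-\tfrac12E[V]
=\tfrac12\EE_n[J_n]-\beta\sigma^2E[V].\label{eq:Tid}
\end{gather}
If $\EE_n[K]<\infty$, then $n(E[G]-S)=\frac12\EE_n[nJ]$.
\end{lemma}
\begin{proof}
The posterior mean of $H$ is nonincreasing in $\beta$. It is therefore at
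most the mean of $H$ under the conditioned prior, which is integrable and
quadratic in $(S_i)$. Since $Q\le2H+\sum_i|S_i|^2$, Gaussian integration by
parts applies to the posterior mean of $f(X_i,w)$. Its divergence in $S_i$ is
$\beta$ times the trace of the posterior covariance of $f(X_i,w)$. This gives
(\ref{eq:stein}). The other identities follow by expanding squares.
\end{proof}

\begin{lemma}\label{lem:lln}
Fix $R<\infty$. Let $w,w'$ have law $\pi_{R/n}$, be independent of the
sample, and be either equal or independent. Then $E|J_n-nJ|\to0$, and
$H_0(w)$ is uniformly integrable in $n$.
\end{lemma}
\begin{proof}
Fix $w,w'\notin A_\delta$. Split $f(X,w)\cdot f(X,w')$ according to whether
both factors have norm at most $\delta$. The variance bound for the first
part and the Cauchy--Schwarz inequality for the second give
\[
E|J_n-nJ|\le\delta\sqrt{2R}+4R\sqrt{2\delta}.
\]
For other $w,w'$ the left side is at most $4R$, and
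$\pi_{R/n}(A_\delta)\to0$ by (B3) and (\ref{eq:potter}). This proves the
first claim. The second follows from $nK\le R$, $E|Q-nK|\to0$, and
$E[(H_0-Q)^2]\le2\sigma^2R$.
\end{proof}

\begin{lemma}\label{lem:den}
(i) There is a uniformly integrable sequence $L_n\ge0$ of functions of the
sample such that $Z_n^R\ge e^{-L_n}$ for all $R$.\\
(ii) Let $F_n\in[-\infty,\infty)$ depend on the sample and $w$. If
$\sup_nE\int e^{F_n-\beta H_0}d\mu_n<\infty$, then $(F_n)_+$ is UI. The same
holds for functions of $(w,w')$, with $H_0+H_0'$ and $\mu_n\otimes\mu_n$.\\
(iii) Let $\theta=1/(2\lambda+3)$. For every event $B$ depending on the
sample and $w$,
\[
\PP_n^R(B)\le Cn\,m(B)^\theta,\qquad
m(B)=E\int1_Be^{-\beta H_0}d\varphi .
\]
\end{lemma}
\begin{proof}
For $t\le1/n$, Jensen's inequality gives
\begin{equation}\label{eq:jensen}
\int_{nK\le R}e^{-\beta H_0}d\varphi\ge
v(t)\exp\Bigl(-\beta\int H_0\,d\pi_t\Bigr).
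\end{equation}
For (i), take $L_n=\beta|\int H_0d\pi_{1/n}|$ and use Lemma \ref{lem:lln}.
In (ii), part (i) shows that $\EE_n^R[e^{F_n-2L_n}]$ is bounded, and
$(F_n)_+\le(F_n-2L_n)_++2L_n$.

For (iii), put $t=m(B)^{2\theta}$. We may assume $0<t\le n^{-2}$. We have
$E|\int H_0d\pi_t|\le nt+\sigma\sqrt{2nt}\le Cn\sqrt t$. Separate the event
$\{\int H_0d\pi_t>1\}$, and use (\ref{eq:jensen}) and (\ref{eq:potter}) on
its complement. We obtain
$\PP_n^R(B)\le Cn\sqrt t+Ct^{-\lambda-1}m(B)\le Cn\,m(B)^\theta$.
\end{proof}

\begin{lemma}\label{lem:ann}
If $0<\beta_0\sigma^2<1$, there is $\alpha>0$ such that
\begin{gather}
E[e^{\alpha Q-\beta_0H_0}]\le e^{-2\alpha n\tK}\quad\text{for every }w,
\label{eq:ann1}\\
\sup_nE\int e^{\alpha(Q+n\tK)-\beta_0H_0}d\mu_n<\infty.\label{eq:ann2}
\end{gather}
\end{lemma}
\begin{proof}
Put $2\gamma=\beta_0(1-\beta_0\sigma^2)$ and
$\alpha=1-e^{-\gamma/2}\le\gamma$. Given the inputs, the mean of
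$e^{-\beta_0H_0}$ is $e^{-2\gamma Q}$. The inequality
$e^{-\gamma y/2}\le1-\alpha\min\{y,1\}$, $y\ge0$, gives (\ref{eq:ann1}). It
remains to bound $\int e^{-\alpha n\tK}d\mu_n$. Outside $A_1$ we have
$K\le2\tK$, so (\ref{eq:potter}) applies. On $A_1$,
\begin{equation}\label{eq:A1}
\int_{A_1}e^{-\alpha n\tK}d\varphi\le
\varphi(A_1\cap\{\tK\le n^{-1/2}\})+e^{-\alpha\sqrt n}
\end{equation}
is negligible, while $1/v(1/n)$ grows at most polynomially.
\end{proof}

\begin{lemma}\label{lem:ui}
For every $\beta>0$,
\begin{equation}\label{eq:byV}
\EE_n[n\tK]+|E[\log Z_n]|\le C(1+E[V]).
\end{equation}
If $\beta\sigma^2<1$ or (C) holds, then $nK+Q$ is UI.
\end{lemma}
\begin{proof}
Take $\beta_0=\beta$ if $\beta\sigma^2<1$, and $\beta_0=1/(2\sigma^2)$
otherwise. Put
\[
F_n=\alpha(Q+n\tK)+(\beta-\beta_0)H_0 .
\]
Jensen's inequality and (\ref{eq:ann2}) give $\EE_n[F_n]+E[\log Z_n]\le C$.
Also $\EE_n[H_0]\ge-\beta\sigma^2E[V]$ by (\ref{eq:stein}), and
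$E[\log Z_n]\ge-C$ by Lemma \ref{lem:den}(i). Hence (\ref{eq:byV}) holds.

By Lemma \ref{lem:den}(ii), $(F_n)_+$ is UI. If $\beta\sigma^2\ge1$, then (C)
gives
\[
\alpha Q+(\beta-\beta_0)\kappa nK\le F_n+(\beta-\beta_0)\Lambda_n,
\]
and we are done. If $\beta\sigma^2<1$, then $Q+n\tK$ is UI, and only
$nK1_{A_1}$ remains. By (\ref{eq:ann1}), (\ref{eq:A1}), and Lemma
\ref{lem:den}(iii), $\PP_n^R(A_1)$ is negligible. The same lemma gives
$\PP_n^R(K>y)\le Cn\,\varphi(K>y)^\theta$, so $\EE_n^R[K^4]\le Cn$ by (B3).
Therefore $nK1_{A_1}$ has bounded second moments.
\end{proof}

\section{Volumes and Resolution of Singularities}

Here ``subanalytic'' means globally subanalytic. This class contains the
semialgebraic functions and the restrictions of analytic functions to compact
semianalytic sets. We use the theorem of Comte, Lion, and Rolin \cite{CLR}
(see also \cite{CM}): if $F\ge0$ is subanalytic and $\int F(t,w)dw$ is
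finite, then this integral is a polynomial in subanalytic functions of $t$
and their logarithms. By Puiseux expansion, it either vanishes for all small
$t>0$ or satisfies
\begin{equation}\label{eq:clr}
\int F(t,w)dw\sim c\,t^a|\log t|^j\qquad(t\to+0)
\end{equation}
with $c>0$, $a$ rational, and $j$ a nonnegative integer. Put
\[
\Delta(w,w')=\tfrac12E_X[|f(X,w)-f(X,w')|^2]=K+K'-J .
\]

\begin{lemma}\label{lem:sub}
Let $W\subset\R^d$ be subanalytic and $v(t)>0$ for $t>0$. Suppose that for
each $0<\epsilon<1/2$ there are nonnegative subanalytic functions
$K_\epsilon,\Delta_\epsilon,\varphi_\epsilon$ with the following properties.
The first two lie within a factor $e^{\pm\epsilon}$ of $K$ and $\Delta$. The
third is integrable, and
$\int_{K\le t}|\varphi-\varphi_\epsilon|dw\le\epsilon v(t)$ for small $t$.
Then $v(t)\sim ct^\lambda|\log t|^j$ with $\lambda$ rational, and (B1) and
(B2) hold.
\end{lemma}
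\begin{proof}
The function $v_\epsilon(t)=\int_{K_\epsilon\le t}\varphi_\epsilon dw$ has
the form (\ref{eq:clr}), and for small $t$
\[
(1-\epsilon)v(e^{-\epsilon}t)\le v_\epsilon(t)\le(1+\epsilon)v(e^\epsilon t).
\]
Its exponents $(\lambda,j)$ are thus independent of $\epsilon$. The upper and
lower limits of $v(t)/(t^\lambda|\log t|^j)$ are positive and finite, with
ratio $1+O(\epsilon)$. This proves the first claim and (B1).

Let $\pi_t^\epsilon$ have density
$1_{\{K_\epsilon\le t\}}\varphi_\epsilon/v_\epsilon(t)$. By (B1), its total
variation distance from $\pi_t$ is $O(\epsilon)$ for small $t$. Under
$(\pi_t^\epsilon)^{\otimes k}$, the matrix with entries
\[
\{K_\epsilon(w_i)+K_\epsilon(w_l)-\Delta_\epsilon(w_i,w_l)\}/t
\]
is bounded and differs from $(J(w_i,w_l)/t)$ by $O(\epsilon)$. Each value of
its joint distribution function is a bounded ratio of two integrals to which
(\ref{eq:clr}) applies, and so has a limit. Hence this matrix converges in
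law. Testing against bounded Lipschitz functions and letting
$\epsilon\to0$ proves (B2).
\end{proof}

\begin{lemma}\label{lem:rat}
For a piecewise linear network, replace $q$ on the cube by a polynomial. Then
$K$ and $\Delta$ are rational on each piece of a finite semialgebraic
partition.
\end{lemma}
\begin{proof}
Specify which argument is selected by each maximum, with a fixed rule for
ties. The corresponding set of $x$ is a polytope whose defining inequalities
have coefficients polynomial in the parameters. On it the integrand is a
polynomial. By Cramer's rule, the vertices belong to a finite list of
rational functions of the parameters. By the Tarski--Seidenberg theorem,
there is a finite semialgebraic partition on each piece of which the polytope
is either null or triangulated by a fixed list of oriented simplices with
these vertices. The integral of a polynomial over an oriented simplex is a
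polynomial in the vertices and the coefficients.
\end{proof}

The next lemma shows that a rapidly decreasing prior suppresses the
singularities at infinity.

\begin{lemma}\label{lem:tight}
For a piecewise linear network,
$\lim_{\rho\to\infty}\sup_{t\le1}\pi_t(|w|>\rho)=0$.
\end{lemma}
\begin{proof}
We may assume $W=\R^d$. Write $\asymp$ for equality up to factors bounded
above and below. Let $K_*\asymp K$ be obtained by replacing $q$ by $1$, and
put
\[
\omega(w)=\prod_j\max\{1,|w_j|\}^{-1},\qquad
v_*(t)=\mathrm{vol}\{|w|\le\rho_0,\ K_*\le t\},
\]
where $\rho_0>|w_0|$ is chosen below. Since $K_*\le C|w-w_0|^2$ near $w_0$,
we have $v_*(t)\ge ct^{d/2}$ for $t\le1$. Then (\ref{eq:clr}) gives
\begin{equation}\label{eq:dbl}
v_*(at)\le C(1+a)^dv_*(t)\qquad(a>0,\ t\le1).
\end{equation}
We claim that, for large $\rho_0$ and $p$,
\begin{equation}\label{eq:inf}
\int_{K_*\le t}\omega^pdw\le Cv_*(t)\qquad(t\le1).
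\end{equation}

Divide $\R^d$ according to which coordinates exceed $1$ in modulus, and
invert those coordinates. Each region becomes a cube, up to a null set. Apply
Hironaka's theorem \cite{Hironaka,Atiyah} to the product of the coordinates
and all nonzero polynomials describing the pieces, numerators, and
denominators of $K_*$. It makes each factor a monomial times a unit, by a
proper map that is an isomorphism off the zero set of the product. Thus
$\R^d$ is covered, up to a null set, by finitely many injective charts
$w=g(y,z)$, $(y,z)\in(0,1)^d$, on which
\[
\omega\asymp z^l,\qquad|\det g'|\asymp y^hz^{h'},\qquad
K_*\asymp y^kz^{k'}\ \text{ or }\ K_*=0 .
\]
The multi-indices are integral, and the coordinates are grouped so that every
component of $l$ is positive. Choose $\rho_0$ so that $|g(y,z)|\le\rho_0$
whenever all $z_j\ge1/2$.

If $K_*=0$ on some chart, then $v_*$ is bounded below and (\ref{eq:inf})
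holds with $p=2$. Otherwise, the part $\{z_j\ge1/2\}$ of a chart shows that
$\int_{y^k\le t}y^hdy\le Cv_*(Ct)$ for all $t>0$. By (\ref{eq:dbl}), the
contribution of the chart to (\ref{eq:inf}) is at most
\[
Cv_*(t)\int(1+z^{-k'})^dz^{h'+pl}dz,
\]
and the integral is finite for large $p$. This proves (\ref{eq:inf}).

Since $\varphi$ is bounded below on the ball, $v(t)\ge cv_*(t)$. Hence
$\pi_t(|w|>\rho)\le C\sup_{|w|>\rho}\varphi\,\omega^{-p}$, which tends to
zero.
\end{proof}

\section{Renormalized Distribution}\label{sec:ren}

\begin{defn}
Let $\Gamma$ be the limiting $k\times k$ matrix in (B2), so that
$|\Gamma_{jl}|\le2$. Given $\Gamma$, let $z$ be centered normal with
covariance $\Gamma$. For $1\le R<\infty$, put
\begin{gather*}
h_j=\tfrac12R\Gamma_{jj}-\sigma\sqrt R\,z_j,\qquad
p_j=\frac{e^{-\beta h_j}}{\sum_le^{-\beta h_l}},\qquad
\Psi_k(R)=E\Bigl[\log\frac1k\sum_je^{-\beta h_j}\Bigr],\\
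D_{1,k}(R)=E\Bigl[\sum_jp_jR\Gamma_{jj}\Bigr],\qquad
D_{2,k}(R)=E\Bigl[\sum_{j,l}p_jp_lR\Gamma_{jl}\Bigr].
\end{gather*}
\end{defn}

\begin{lemma}\label{lem:conv}
Suppose that $\beta\sigma^2\le1$ or that (C) holds, and fix $R<\infty$. As
$k\to\infty$, these three quantities have finite limits $\Psi(R)$, $D_1(R)$,
and $D_2(R)$. As $n\to\infty$,
\[
E[\log Z_n^R]\to\Psi(R)+\lambda\log R,\quad
\EE_n^R[2nK]\to D_1(R),\quad\EE_n^R[nJ]\to D_2(R).
\]
Moreover, $Q-nK$ and $J_n-nJ$ tend to zero in $\PP_n^R$-probability.
\end{lemma}
\begin{proof}
Write $\pi=\pi_{R/n}$ and $\ell=e^{-\beta H_0}$. Draw $w_1,\dots,w_k$ from
$\pi$, independently of each other and of the sample, and put
$\ell_j=\ell(w_j)$. Given the inputs and these parameters, the vector
$(H_0(w_j))_j$ is normal with mean $(Q(w_j))_j$ and covariance
$(\sigma^2J_n(w_j,w_l))_{j,l}$. By (B2) and Lemma \ref{lem:lln}, for fixed
$k$,
\begin{equation}\label{eq:fd}
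\bigl(nJ(w_j,w_l),J_n(w_j,w_l),H_0(w_j)\bigr)_{j,l}\to
(R\Gamma_{jl},R\Gamma_{jl},h_j)_{j,l}\quad\text{in law}.
\end{equation}
We show that the sampling error is small uniformly in $n$.

First, $\int(\ell-L)_+d\pi\to0$ in probability as $L\to\infty$, uniformly in
$n$. Under (C) this follows from $\ell\le e^{\beta\Lambda_n}$. If
$\beta\sigma^2\le1$, then $\ell\le1+e^{-H_0/\sigma^2}$. The variables
$e^{-H_0(w_1)/\sigma^2}$ have mean one, and so does their limit in law
$e^{-h_1/\sigma^2}$. They are therefore uniformly integrable, which gives the
assertion.

Let $F$ be a function of the sample and $(w,w')$ with $|F|\le1$. Condition on
the sample, and apply Chebyshev's inequality to the terms with
$\min\{\ell,L\}$ and Markov's inequality to $(\ell-L)_+$. It follows that
\[
\frac1k\sum_j\ell_j-\int\ell\,d\pi,\qquad
\frac1{k^2}\sum_{j,l}\ell_j\ell_lF(w_j,w_l)
-\iint\ell(w)\ell(w')F\,d\pi\,d\pi
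\]
tend to zero in probability as $k\to\infty$, uniformly in $n$ and $F$.

Next, $\log(k^{-1}\sum_j\ell_j)$ and $\log\int\ell\,d\pi$ are uniformly
integrable in $(n,k)$. For the negative parts, use Jensen's inequality and
Lemma \ref{lem:lln}. The positive parts are at most $\beta\Lambda_n$ under
(C), and have bounded exponential moments if $\beta\sigma^2\le1$.
Consequently, as $k\to\infty$, uniformly in $n$,
\begin{gather*}
E\Bigl[\log\frac1k\sum_j\ell_j\Bigr]\to E\Bigl[\log\int\ell\,d\pi\Bigr]
=E[\log Z_n^R]-\log\frac{v(R/n)}{v(1/n)},\\
E\biggl[\frac{\sum_{j,l}\ell_j\ell_lF(w_j,w_l)}{(\sum_j\ell_j)^2}\biggr]
\to\EE_n^R[F].
\end{gather*}
Take for $F$ the functions $nK/R$, $nJ/(2R)$, $\min\{|Q-nK|,1\}$, and
$\min\{|J_n-nJ|,1\}$. For fixed $k$, the left sides converge as $n\to\infty$
by (\ref{eq:fd}). Uniformity allows us to interchange the two limits, and the
lemma follows.
\end{proof}

\begin{lemma}\label{lem:scale}
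In the setting of Lemma \ref{lem:conv}, suppose that $E[V]$ is bounded along
some subsequence. If
\[
D(R)=D_1(R)-\beta\sigma^2\{D_1(R)-D_2(R)\}
\]
converges as $R\to\infty$, then its limit is $2\lambda/\beta$.
\end{lemma}
\begin{proof}
Gaussian integration by parts gives
$E[z_jp_j]=\beta\sigma\sqrt R\,E[p_j(\Gamma_{jj}-\sum_lp_l\Gamma_{jl})]$.
Hence
\[
R\,\Psi_k'(R)=-\frac\beta2
\bigl(D_{1,k}(R)-\beta\sigma^2\{D_{1,k}(R)-D_{2,k}(R)\}\bigr).
\]
Integrating and using bounded convergence, we obtain
\[
\Psi(R)-\Psi(1)=-\frac\beta2\int_1^RD(y)\frac{dy}y .
\]
On the other hand, $-E[L_n]\le E[\log Z_n^R]\le E[\log Z_n]$. By
(\ref{eq:byV}) along the subsequence, $\Psi(R)+\lambda\log R$ is bounded in
$R$. Divide by $\log R$ and let $R\to\infty$.
\end{proof}

The cutoff is removed as follows. The total variation distance between
$\PP_n^R$ and $\PP_n$ is at most $2\PP_n(nK>R)\le2\EE_n[nK]/R$. Therefore,
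along any sequence of $n$ on which $\EE_n[nK]$ is bounded and $F_n$ is UI,
\begin{equation}\label{eq:cut}
\lim_{R\to\infty}\sup_n\bigl|\EE_n^R[F_n]-\EE_n[F_n]\bigr|=0 .
\end{equation}

\section{Proof of Main Theorems}

\subsection{Proof of Lemma \ref{lem:an}}
\begin{proof}
The functions $K$ and $\Delta$ are analytic near $W$ and $W\times W$, and
$\varphi_2$ is a uniform limit of polynomials. Lemma \ref{lem:sub} gives (B1)
and (B2). The exponent of $v$ is the real log canonical threshold, because
the zeta function $\int K^zd\varphi$ equals $\int t^zdv(t)$.

We recall the normal form of \cite[Section 4]{W}. Regions where $K$ vanishes
identically may be ignored. Elsewhere, resolution makes $K$ a unit times
$u^{2k}$. The $L^2(q)$-norm of $f$ is then $O(|u^k|)$, so its Taylor series is
divisible by $u^k$. After recentering and rescaling, $W$ is thus covered by
the images of finitely many cubes $[-1,1]^d$ on which
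\[
f=\pm\sqrt K\,a(\cdot,u),\qquad a(\cdot,u)=\sum_je_ju^j,\qquad
E_X[|a|^2]=2,\qquad\sum_j\|e_j\|_{L^2(q)}<\infty .
\]
From now on, sums over $j$ include all cubes. Put
$\bar e=\sum_j|e_j|\in L^2(q)$. Since $|f|\le\sqrt K\,\bar e$, the function
$K$ is bounded away from zero on $A_\delta$. So is $\tK$, because $K$ and
$\tK$ are continuous on the compact set $W$ and have the same zeros. This
proves (B3).

Choose $L$ with $E_X[\min\{|a(X,u)|^2,L\}]\ge3/2$ for all $u$. By the uniform
law of large numbers and the bounded differences inequality, the event
$\Omega_n=\{\inf_u\sum_i|a(X_i,u)|^2<n\}$ has probability at most $Ce^{-cn}$.
Put
\[
\xi_n=\sum_j\Bigl|n^{-1/2}\sum_iS_i\cdot e_j(X_i)\Bigr| .
\]
The $j$th term has $L^2$-norm $\sigma\|e_j\|_{L^2(q)}$, and its square is
uniformly integrable by the central limit theorem. These norms are summable,
so $\xi_n^2$ is uniformly integrable. Outside $\Omega_n$,
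\[
H_0\ge nK/2-\sqrt{nK}\,\xi_n\ge nK/4-\xi_n^2,
\]
and always $H_0\ge-\sum_i|S_i|^2$. Hence (C) holds with $\kappa=1/4$ and
$\Lambda_n=\xi_n^2+(n\max K+\sum_i|S_i|^2)1_{\Omega_n}$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:net}}
\begin{proof}
Approximate $q$ on the cube by a polynomial within a factor
$e^{\pm\epsilon}$. Lemma \ref{lem:rat} then provides $K_\epsilon$ and
$\Delta_\epsilon$. Let $\varphi_\epsilon$ be a polynomial within a factor
$1\pm\epsilon/2$ of $\varphi$ on $W\cap\{|w|\le\rho\}$, and zero elsewhere.
By Lemma \ref{lem:tight}, Lemma \ref{lem:sub} applies when $\rho$ is large.
This gives (B1) and (B2). Since $K\le C|w-w_0|^2$ near $w_0$, we have
$\lambda\le d/2$.

By induction on the steps of the network, there is $p\ge1$ such that, for $x$
in the cube and $|w|\le\rho$, both $|f|$ and its Lipschitz constant in
$(x,w)$ are at most $C(1+\rho)^p$. Put
$B_\delta=\{w\,;\,\sup_x|f(x,w)|>\delta\}$, the supremum being over the cube.
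Since $q$ is bounded below there,
\begin{equation}\label{eq:B}
\tK(w)\ge c_\delta(1+|w|)^{-pM}\qquad(w\in B_\delta).
\end{equation}
We have $A_\delta\subset B_\delta$, and all prior moments of $|w|$ are
finite. Hence (B3) holds.

For the last assertion, the functions $(x,s)\mapsto|f|^2/2-s\cdot f$ form a
semialgebraic family, and hence a VC-subgraph class. Those with $K\le t$ have
the envelope $F_t=C(1+|s|)\sup_{K\le t}|f|$, whose second and fourth moments
are at most $Ct$. The maximal inequality \cite[Theorem 2.14.1]{vdVW} gives,
for $nt\ge1$,
\[
E\Bigl[\sup_{K\le t}|H_0-nK|^4\Bigr]\le
CE\Bigl[\Bigl(\sum_iF_t(X_i,S_i)^2\Bigr)^2\Bigr]\le C(nt)^2 .
\]
Put $\Lambda_n=\sup_w(nK/2-H_0)$. If $\Lambda_n>y\ge1$, then
$\sup_{nK\le2^jy}|H_0-nK|>2^jy/4$ for some $j\ge0$. Thus
$P(\Lambda_n>y)\le Cy^{-2}$, which proves (C).
\end{proof}

\subsection{Proof of Theorem \ref{th:main}}
\begin{proof}
By Lemma \ref{lem:ui}, the statistics $nK$, $Q$, $nJ$, and $J_n$ are UI.
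Lemma \ref{lem:conv} and (\ref{eq:cut}) show that the finite limits
$D_j=\lim_{R\to\infty}D_j(R)$ exist, and that
\[
\lim_n\EE_n[2nK]=\lim_n\EE_n[2Q]=D_1,\qquad
\lim_n\EE_n[nJ]=\lim_n\EE_n[J_n]=D_2 .
\]
Define $\nu=\beta(D_1-D_2)/2$. Lemma \ref{lem:id} gives (\ref{eq:V}), so
$\nu\ge0$. Lemma \ref{lem:scale} now yields
\[
\frac{D_1}2=\frac\lambda\beta+\nu\sigma^2,\qquad
\frac{D_2}2=\frac{\lambda-\nu}\beta+\nu\sigma^2 .
\]
Substituting in Lemma \ref{lem:id} proves (\ref{eq:G}) and (\ref{eq:T}). The
bound on $\nu$ is the inequality $D_2\ge0$.

For (\ref{eq:ic}), it suffices to show $E[VT]\to2\nu S/\beta$. The variables
$V\le2E_w[Q]$ are uniformly integrable. Also $T\to S$ in probability, because
$\sqrt{2T}$ differs from $(n^{-1}\sum_i|S_i|^2)^{1/2}$ by at most
$(2E_w[Q]/n)^{1/2}$. Hence only the event $\{T>2(S+1)\}$ needs attention.
Since $nT+V/2=E_w[H]$, on this event
\[
VT\le\frac2nE_w[H]^2\le\frac8nE_w\bigl[(H-n(S+1))_+^2\bigr].
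\]
Here $H=\frac12\sum_i|S_i|^2+H_0$, and
$\PP_n(H_0>y)\le Cne^{-\theta\beta y}$ by Lemma \ref{lem:den}(iii). Together
with the chi-square tail bound, this shows that the expectation of the right
side tends to zero.
\end{proof}

\subsection{Proof of Theorem \ref{th:crit}}
\begin{proof}
Put $U=Q+H_0$. Since $\beta\sigma^2=1$, (\ref{eq:stein}) becomes
\begin{equation}\label{eq:U}
\EE_n^R[J_n]=\EE_n^R[U].
\end{equation}
We use Lemmas \ref{lem:bad} and \ref{lem:small} of the Appendix. As $K=\tK$
outside $B_1$, Lemma \ref{lem:bad} and (\ref{eq:byV}) give
\begin{equation}\label{eq:Knu}
\EE_n^R[nK]\le\EE_n[nK]\le C(1+\nu_n).
\end{equation}
The first inequality holds because conditioning on $\{nK\le R\}$ lowers the
posterior mean of $K$. By Lemma \ref{lem:id}, we must show that $\EE_n[J_n]$
and $\EE_n[nJ]$ are both $2\lambda\sigma^2+o(1+\nu_n)$. It is enough to
consider subsequences on which $\nu_n$ either tends to infinity or is
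bounded.

If $\nu_n\to\infty$, then Lemma \ref{lem:small} and (\ref{eq:Knu}) give
\[
\EE_n[|U|]+\EE_n[|J_n-nJ|]\le C\epsilon(1+\nu_n)+C_\epsilon
\]
for every $\epsilon>0$. By (\ref{eq:U}), both means are $o(\nu_n)$.

If $\nu_n$ is bounded, the same two facts show that $U$ and $J_n-nJ$ are UI
along the subsequence. For fixed $R$, Lemma \ref{lem:conv} and (\ref{eq:U})
give $\EE_n^R[J_n-nJ]\to0$ and $\EE_n^R[U]\to D_2(R)$. By (\ref{eq:cut}), the
limit $D_2=\lim_RD_2(R)$ exists, and both $\EE_n[J_n]=\EE_n[U]$ and
$\EE_n[nJ]$ tend to it. In Lemma \ref{lem:scale} we now have $D(R)=D_2(R)$,
so $D_2=2\lambda\sigma^2$.
\end{proof}

\subsection{Proof of Theorem \ref{th:sharp}}
\begin{proof}
Here $K=a^3/9$, so $\lambda=1/3$. Two functions drawn from $\pi_t$ have
disjoint supports with probability tending to one. Therefore $\Gamma$ is
diagonal, and the $h_j$ are independent and identically distributed. By the
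law of large numbers, $D_{2,k}(R)\le2R\,E[\sum_jp_j^2]\to0$. For
$\beta\sigma^2<1$, the proof of Theorem \ref{th:main} gives $D_2=0$, that is,
$\nu=\lambda/(1-\beta\sigma^2)$. By (\ref{eq:V}), (\ref{eq:T}), and
(\ref{eq:Tid}),
\[
\lim_n\EE_n[H_0]=\frac\lambda\beta-\frac{\lambda\sigma^2}{1-\beta\sigma^2}.
\]
The right side tends to $-\infty$ as $\beta\uparrow1/\sigma^2$. For every
sample, $E_w[H_0]$ is nonincreasing in $\beta$. Hence $\EE_n[H_0]\to-\infty$
whenever $\beta\sigma^2\ge1$. Finally, Lemma \ref{lem:id} gives
$\beta\sigma^2E[V]\ge-\EE_n[H_0]$ and $n(E[T]-S)\le\EE_n[H_0]$.
\end{proof}

\section{Conclusion}

Above the Bayes temperature, the limit theorem of singular regression follows
from a scaling limit of the prior and a Lindeberg condition. Piecewise linear
networks have both properties at every true parameter. At the Bayes
temperature they obey the theorem whenever the singular fluctuation is
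finite, and a network with two parameters shows that it need not be. We have
not decided whether $n(E[G]-S)\to\lambda\sigma^2$ remains true at that
temperature when $E[V]$ diverges.

\section*{Appendix}

We consider a piecewise linear network with $\beta\sigma^2=1$, and use $p$
and $B_\delta$ from the proof of Lemma \ref{lem:net}. Note that
$E[e^{-\beta H_0}]=1$ for each $w$.

\begin{lemma}\label{lem:bad}
For each $\delta>0$, the second moments of $nK$, $Q$, $H_0$, $nJ$, and $J_n$
under $\PP_n^R$, restricted to the event that $w$ or $w'$ lies in $B_\delta$,
are negligible.
\end{lemma}
\begin{proof}
Lemma \ref{lem:den}(iii) gives
$\PP_n^R(|w|>y)\le Cn\,\varphi(|w|>y)^\theta$. Thus every moment of $|w|$ is
$O(n)$, and the fourth moments of the five statistics grow at most
polynomially. It remains to show that $\PP_n^R(B_\delta)$ is negligible. By
the same bound, we may replace $B_\delta$ by
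$B=B_\delta\cap\{|w|\le n^{1/(2pM)}\}$. On this set $n\tK\ge c\sqrt n$ by
(\ref{eq:B}).

Outside an event of negligible probability, $\max_i|S_i|\le n$. Then $H_0$
has Lipschitz constant at most $n^C$ on $B$, for $n\ge2$. Choose an
$n^{-C}$-net in $B$ of polynomial size. At each of its points,
(\ref{eq:ann1}) with $\beta_0=\beta/2$ gives
\[
P(H_0\le n^{1/4}+1)\le\exp\{\beta_0(n^{1/4}+1)-2\alpha c\sqrt n\}.
\]
So $H_0\ge n^{1/4}$ throughout $B$, except with negligible probability.
Finally, $m(\{H_0\ge n^{1/4}\})\le e^{-\beta n^{1/4}}$, and Lemma
\ref{lem:den}(iii) applies.
\end{proof}

\begin{lemma}\label{lem:small}
For each $\epsilon>0$, the statistics
\[
(|Q+H_0|-\epsilon nK)_+,\qquad(|J_n-nJ|-\epsilon n(K+K'))_+
\]
are UI.
\end{lemma}
\begin{proof}
By Lemma \ref{lem:bad}, we may restrict to $w,w'\notin B_\delta$, for any
fixed $\delta\le1$. When applying Lemma \ref{lem:den}(ii), we set
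$F_n=-\infty$ elsewhere.

Given the inputs, the mean of $e^{-\beta H_0\pm\tau(Q+H_0)}$ is
$e^{\tau^2\sigma^2Q}$. If $0<\tau\sigma\le1$, the expectation of the latter
is at most $e^{2\tau^2\sigma^2nK}$, because $|f|\le1$. Choose $\tau$ also so
that $2\tau\sigma^2<\epsilon$. By (\ref{eq:potter}), Lemma \ref{lem:den}(ii)
applies to $F_n=\tau(|Q+H_0|-\epsilon nK)$.

Next put $s=n(K+K')\ge n|J|$. Given the inputs, the mean of
$e^{-\beta(H_0+H_0')}$ is $e^{\beta J_n}$. Since $e^u\le1+u+u^2$ for
$|u|\le1$,
\[
E[e^{y(J_n-nJ)}]\le e^{2y^2\delta^2s}\qquad(|y|\delta^2\le1).
\]
Take $\tau=(\beta+2)/\epsilon$, and then $\delta$ so small that
$(\tau+\beta)\delta^2\le1$ and $2(\tau+\beta)^2\delta^2\le1$. For
$F_n=\tau(|J_n-nJ|-\epsilon s)$ we obtain
\[
E[e^{F_n-\beta(H_0+H_0')}]\le2e^{\beta s+s-\tau\epsilon s}=2e^{-s}.
\]
Lemma \ref{lem:den}(ii) and (\ref{eq:potter}) complete the proof.
\end{proof}

\end{document}
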